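# A SHARP CONVERGENCE CONDITION FOR THREE-STEP SCHEMES FOR GENERALIZED GENERAL SET-VALUED MIXED QUASI VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study Shi's three-step scheme for generalized general set-valued mixed quasi variational inequalities in a Hilbert space. The data are strongly monotone and Lipschitz continuous, and the resolvent depends on the state with a Lipschitz constant $c$. For each value of the resolvent parameter we find the exact bound on $c$ up to which the scheme converges with small steps. Below the bound the solution is unique, and the scheme converges linearly for explicit small constant steps and is stable under errors. At the bound, provided it is positive and a solution exists, the scheme converges weakly under an additional summability condition. Above the bound there is a uniquely solvable planar problem for which it diverges for every nonsummable choice of steps. The iteration map need not be nonexpansive, and the residual need not be monotone.

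## 1. Introduction

Generalized general set-valued mixed quasi variational inequalities were introduced by Shi, Liu and Lian [2]. They involve an operator, a second nonlinear mapping $g$, and a convex term that depends on the unknown. Shi [1] applied Noor's three-step iteration [3] to them. Let the operator be $\alpha$-strongly monotone and $L$-Lipschitz, let $g$ be $\sigma$-strongly monotone and $\delta$-Lipschitz, and let the resolvent with parameter $\rho$ be $c$-Lipschitz in the state. The proofs of existence and convergence in [1, Theorems 3.1 and 3.2] rest on the contraction condition

$$2\sqrt{1-2\sigma+\delta^2}+\sqrt{1-2\rho\alpha+\rho^2L^2}+c\delta<1. \tag{1.1}$$

For classical quasi variational inequalities, where $g=I$ and the resolvent is a projection, the best choice of $\rho$ in (1.1) gives the condition $c<1-\sqrt{1-\alpha^2/L^2}$ of Noor and Oettli [4]. The same condition is used for Mann, Ishikawa and inertial projection methods in [5, 6]. Nesterov and Scrimali [7] reached the much larger range $c<\alpha/L$ by a different method, which solves a variational inequality approximately at each step. Wachsmuth [8] showed that this range is optimal for unique solvability. For translates of a fixed set, Adly, Cojocaru and Le [9] gave a linearly convergent method that inverts a nonlinear mapping at each step. For general $g$, Smith and Jalilzadeh [10] recently analyzed explicit iterations under monotonicity or cocoercivity assumptions on the residual itself.

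In this paper we keep the scheme of [1] and its assumptions on the data, and we replace (1.1) by

$$2c\delta<\sqrt{\delta^2+2\rho\omega+\rho^2L^2}-\sqrt{\delta^2-2\rho\omega+\rho^2L^2},\qquad \omega=\alpha\sigma-\sqrt{(L^2-\alpha^2)(\delta^2-\sigma^2)}. \tag{1.2}$$

Our main result, Theorem 3.2, shows that under (1.2) the scheme converges when two of its three step sequences lie below explicit bounds. Such bounds cannot be dispensed with. Theorem 4.1 treats equality in (1.2) when $\omega>0$, and Theorem 4.2 shows that (1.2) is sharp for every $\rho$. Thus, whenever the constants guarantee unique solvability, they also guarantee convergence of the scheme with small steps. In the classical case the relaxed projection method, with $\rho$ large and small steps, converges throughout the range $c<\alpha/L$. For $L/\alpha=100$, this raises the bound on $c$ from about $5\cdot10^{-5}$ to $10^{-2}$.

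The existence proof uses the Peaceman–Rachford map of Lions and Mercier [11]. The convergence proof uses a Lyapunov function containing the potential of the resolvent. For ordinary variational inequalities this idea goes back to Fukushima's gap function [12], and in control theory to the multipliers of Popov and of Zames and Falb [13]. We construct such a function for two nonlinear, nonsymmetric mappings and a state-dependent resolvent, with no loss in the admissible range of $c$.

## 2. Preliminaries

Let $H\neq\{0\}$ be a real Hilbert space. Let $CB(H)$ be the family of its nonempty closed bounded subsets, with the Hausdorff metric $D$. Let $N:H\times H\to H$, $T,V:H\to CB(H)$ and $g:H\to H$. Let $\phi:H\times H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous in its first argument. The problem is to find $u\in H$, $w\in Tu$, $y\in Vu$ with $\phi(g(u),g(u))$ finite and

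$$\langle N(w,y),g(u')-g(u)\rangle+\phi(g(u'),g(u))-\phi(g(u),g(u))\ge0\qquad\text{for all }u'\in H. \tag{2.1}$$

We also call $u$ itself a solution, and uniqueness always refers to $u$. We fix $\rho>0$ and write $J_x=(I+\rho\,\partial\phi(\cdot,x))^{-1}$.

**Definition 2.1.** The data are *admissible* if the following hold, with $\alpha,\sigma>0$, for all $u_1,u_2,w,y\in H$, $w_i\in Tu_i$ and $y_i\in Vu_i$.

(1) $\langle N(w_1,y)-N(w_2,y),u_1-u_2\rangle\ge\alpha\|u_1-u_2\|^2$.

(2) $\langle N(w,y_1)-N(w,y_2),u_1-u_2\rangle\ge0$.

(3) $N$ is $\beta$-Lipschitz in its first argument and $\gamma$-Lipschitz in its second.

(4) $D(Tu_1,Tu_2)\le\mu\|u_1-u_2\|$ and $D(Vu_1,Vu_2)\le\xi\|u_1-u_2\|$.

(5) $g$ is $\sigma$-strongly monotone and $\delta$-Lipschitz.

(6) $\|J_x(\zeta)-J_{x'}(\zeta)\|\le c\|x-x'\|$ for all $x,x',\zeta\in H$.

These are the hypotheses of [1, Theorem 3.1], with monotonicity understood as in the proof given there. We assume throughout that the data are admissible, and we put $L=\mu\beta+\gamma\xi$.

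We use the following standard facts; see [14, 15].

(F1) A strongly monotone Lipschitz mapping of $H$ into itself is bijective.

(F2) (Moreau) A mapping is the resolvent of the subdifferential of a proper, convex, lower semicontinuous function if and only if it is nonexpansive and is the gradient of a convex function. For such a mapping $J$, the mapping $2J-I$ is nonexpansive.

(F3) (Browder) If $G:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $Gx_n-x_n\to0$, then $Gx=x$.

(F4) (Opial) Let $X\ne\emptyset$. If $\|u_n-x\|$ converges for each $x\in X$, and all weak sequential cluster points of $\{u_n\}$ lie in $X$, then $\{u_n\}$ converges weakly to a point of $X$.

(F5) If nonnegative sequences satisfy $t_{n+1}\le(1+\epsilon_n)t_n-t_n'+\epsilon_n'$ and $\sum(\epsilon_n+\epsilon'_n)<\infty$, then $\{t_n\}$ converges and $\sum t_n'<\infty$.

## 3. Three-step approximation schemes

We first write (2.1) as a fixed point problem. The single-valuedness in the next lemma is a known consequence of hypotheses of this kind; see Liu and Li [16].

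**Lemma 3.1.** *The set $N(Tu,Vu)$ consists of one point $Au$, and $A$ is $\alpha$-strongly monotone and $L$-Lipschitz. The solutions of (2.1) are the fixed points of*

$$F(u)=u-g(u)+J_{g(u)}[g(u)-\rho Au], \tag{3.1}$$

*and $F$ is Lipschitz with constant*

$$\Lambda=\sqrt{1-2\sigma+\delta^2}+\sqrt{1-2\rho\alpha+\rho^2L^2}+c\delta. \tag{3.2}$$

**Proof.** By (1) and (2), the set-valued mapping $u\mapsto N(Tu,Vu)$ is $\alpha$-strongly monotone. Let $a,a'\in N(Tu,Vu)$ and $u_t=u+t(a'-a)$ for $t>0$. By (3) and (4) there are $a_t\in N(Tu_t,Vu_t)$ with $a_t\to a$ as $t\to0$. Monotonicity gives $\langle a_t-a',a'-a\rangle\ge0$, so $a=a'$. Conditions (3) and (4) now give the Lipschitz constant $L$.

Since $g$ is onto, (2.1) says that $-Au\in\partial\phi(\cdot,g(u))(g(u))$, which is equivalent to $F(u)=u$. Finally, put $C_x=2J_x-I$. Then

$$F(u)=\tfrac12(u-g(u))+\tfrac12(u-\rho Au)+\tfrac12C_{g(u)}\big[(u-\rho Au)-(u-g(u))\big].$$

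The two square roots in (3.2) are Lipschitz constants of $I-g$ and $I-\rho A$. Hence (F2) and (6) give (3.2). ∎

The relevant constants are most easily described in the complex plane. Put

$$a_0=\rho\big(\alpha+i\sqrt{L^2-\alpha^2}\big),\qquad x_0=\sigma-i\sqrt{\delta^2-\sigma^2},\qquad S=|x_0+a_0|,\qquad Z=|x_0-a_0|.$$

Then $\operatorname{Re}(a_0\bar x_0)=\rho\omega$, and (1.2) reads $2c\delta<S-Z$. The triangle inequality gives

$$\tfrac12(S-Z)\ge1-|1-x_0|-|1-a_0|=1-\Lambda+c\delta .$$

So $\Lambda<1$ implies (1.2), and in particular (1.1) implies (1.2).

For the rest of this section we make the following assumption, which covers (1.2) and its limiting case.

**Assumption 3.1.** $\omega>0$ and $\theta:=2c\delta/(S-Z)\le1$.

Thus (1.2) is the case $\theta<1$. Put

$$\Omega=S^2-Z^2=4\rho\omega,\qquad M=\delta+\rho L,$$

and let $\nu=S/Z$ if $Z>0$ and $\nu=0$ if $Z=0$.

The numbers $a_0$ and $x_0$ have positive real parts, and $\operatorname{Im}a_0\ge0\ge\operatorname{Im}x_0$. We can therefore fix $b_1,b_2\ge0$ with $b_1a_0+b_2x_0=1$. When $g=I$ and $\sigma=\delta=1$, we take $b_1=0$ and $b_2=1$. Set

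$$b=b_1+b_2,\qquad k=b_2-b_1,\qquad m=2b_1b_2 .$$

Then $b>0$, $|k|\le b$, and

$$b^2=k^2+2m,\qquad b^2-b|k|-m=\tfrac12(b-|k|)^2. \tag{3.3}$$

Define four mappings of $H$ by

$$s=g+\rho A,\qquad z=g-\rho A,\qquad r(u)=C_{g(u)}(z(u)),\qquad v=2(I-b_1\rho A-b_2g).$$

They satisfy

$$r(u)=s(u)+2(F(u)-u),\qquad 2u=b\,s(u)+k\,z(u)+v(u). \tag{3.4}$$

For a pair of points $u,u'$, write $\Delta u=u'-u$, $\Delta s=s(u')-s(u)$, and so on. Put

$$Q=\|\Delta z\|^2+\Omega\|\Delta u\|^2,\qquad P=\|\Delta s\|^2-Q.$$

**Lemma 3.2.** *For every pair of points,*

$$P\ge0,\qquad\|\Delta v\|^2\le mP,\qquad\|\Delta z\|\le Z\|\Delta u\|,\qquad\|\Delta s\|\le M\|\Delta u\|, \tag{3.5}$$

$$\|\Delta r\|\le\|\Delta z\|+\theta(S-Z)\|\Delta u\|\le\|\Delta z\|+(S-Z)\|\Delta u\|\le\sqrt Q, \tag{3.6}$$

$$\nu\|\Delta z\|^2\le Q-S(S-Z)\|\Delta u\|^2\le Q-\tfrac12\Omega\|\Delta u\|^2. \tag{3.7}$$

*If $\Delta'$ denotes the increments for a second pair, then*

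$$|k|\nu\|\Delta z\|\|\Delta'z\|+\|\Delta r\|\|\Delta'v\|+\|\Delta'r\|\|\Delta v\|\le b\|\Delta s\|\|\Delta's\|. \tag{3.8}$$

**Proof.** For (3.5)–(3.7), divide all increments by $\|\Delta u\|$, so that $\|\Delta u\|=1$. Let $a=\rho\Delta A$ and $x=\Delta g$. Their components along $\Delta u$ are at least $\rho\alpha$ and $\sigma$. Their components orthogonal to $\Delta u$ therefore have norms at most $\rho\sqrt{L^2-\alpha^2}$ and $\sqrt{\delta^2-\sigma^2}$. Hence $\langle a,x\rangle\ge\rho\omega$. This gives

$$P=4(\langle a,x\rangle-\rho\omega)\ge0,\qquad\|\Delta z\|^2\le\delta^2-2\rho\omega+\rho^2L^2=Z^2.$$

The bound on $\Delta s$ is clear. Next,

$$\begin{aligned}\tfrac14\|\Delta v\|^2&\le1-2b_1\rho\alpha-2b_2\sigma+b_1^2\rho^2L^2+b_2^2\delta^2+m\langle a,x\rangle\\&=|1-b_1a_0-b_2x_0|^2+m(\langle a,x\rangle-\rho\omega)=\tfrac14mP.\end{aligned}$$

This proves (3.5).

The first inequality in (3.6) follows from (F2) and (6). The last follows from the identity

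$$Q-\big(\|\Delta z\|+(S-Z)\|\Delta u\|\big)^2=2(S-Z)\|\Delta u\|\big(Z\|\Delta u\|-\|\Delta z\|\big). \tag{3.9}$$

For (3.7), use $(\nu-1)\|\Delta z\|^2\le Z(S-Z)\|\Delta u\|^2$ and $S\ge\frac12(S+Z)$.

By (3.5)–(3.7), the left side of (3.8) is at most

$$|k|\sqrt{QQ'}+\sqrt{mQP'}+\sqrt{mQ'P}.$$

This is the bilinear form of the matrix $\begin{pmatrix}|k|&\sqrt m\\ \sqrt m&0\end{pmatrix}$ at the vectors $(\sqrt Q,\sqrt P)$ and $(\sqrt{Q'},\sqrt{P'})$, whose lengths are $\|\Delta s\|$ and $\|\Delta's\|$. The norm of the matrix is the larger root of $t^2-|k|t-m$, which is at most $b$ by (3.3). ∎

**Theorem 3.1.** *If the data are admissible and (1.2) holds, then (2.1) has a unique solution $u^*$.*

**Proof.** By (F1), $s$ is bijective. Put $G=r\circ s^{-1}$. By (3.4), $u$ is a solution if and only if $s(u)$ is a fixed point of $G$. By (3.5) and (3.6),

$$\|\Delta r\|\le\|\Delta s\|-(1-\theta)(S-Z)\|\Delta u\|\le\Big(1-\frac{(1-\theta)(S-Z)}M\Big)\|\Delta s\|. \tag{3.10}$$

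So $G$ is a contraction, and Banach's theorem applies. ∎

Evaluating $G$ requires the inversion of $g+\rho A$. The following schemes of [1] require no such inversion. By Lemma 3.1, each value $F(u)$ may be computed from any $w\in Tu$ and $y\in Vu$.

**Algorithm 3.1.** Given $u_0\in H$, $w_0\in Tu_0$, $y_0\in Vu_0$ and steps $\alpha_n,\beta_n,\gamma_n\in[0,1]$ with $\sum\alpha_n=\infty$, let

$$\begin{aligned}p_n&=(1-\gamma_n)u_n+\gamma_nF(u_n),\\ q_n&=(1-\beta_n)u_n+\beta_nF(p_n),\\ u_{n+1}&=(1-\alpha_n)u_n+\alpha_nF(q_n).\end{aligned}$$

Choose $w_{n+1}\in Tu_{n+1}$ and $y_{n+1}\in Vu_{n+1}$ with

$$\|w_{n+1}-w_n\|\le2D(Tu_{n+1},Tu_n),\qquad\|y_{n+1}-y_n\|\le2D(Vu_{n+1},Vu_n).$$

This selection rule includes the one in [1].

**Algorithm 3.2.** Proceed as in Algorithm 3.1, adding errors $\gamma_nh_n$, $\beta_nf_n$ and $\alpha_ne_n$ to the formulas for $p_n$, $q_n$ and $u_{n+1}$, respectively.

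The convergence analysis uses the constants

$$\chi=\frac{\rho\omega}{M^2},\qquad\tau_*=b\chi,\qquad\lambda=\frac{(1-\theta^2)\chi}{b},\qquad\kappa=\sqrt{\frac4{3\chi}}.$$

Since $\omega\le L\delta$, we have $0<\chi\le\frac14$ and $\kappa>1$.

Let $u^*$ be a solution. Write $\tilde u=u-u^*$, $\tilde s=s(u)-s(u^*)$, and similarly $\tilde z,\tilde r,\tilde v$. By (F2) there is a function $\psi:H\to\mathbb R$ with $\psi(0)=0$ and

$$\nabla\psi(\zeta)=C_{g(u^*)}(z(u^*)+\zeta)-C_{g(u^*)}(z(u^*)).$$

Its gradient is nonexpansive and vanishes at $0$. Hence

$$|\psi(\zeta+\zeta')-\psi(\zeta)-\langle\nabla\psi(\zeta),\zeta'\rangle|\le\tfrac12\|\zeta'\|^2,\qquad|\psi(\zeta)|\le\tfrac12\|\zeta\|^2. \tag{3.11}$$

Our Lyapunov function is

$$E(u)=b\|\tilde s\|^2+2k\nu\,\psi(\tilde z)+2\langle\tilde r,\tilde v\rangle,\qquad W(u)=\frac{E(u)}{2bM^2}.$$

**Lemma 3.3.** *Let $u,e\in H$, $\tau\ge0$ and $d=F(u)-u$. Then*

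(a) $\kappa^{-2}\|\tilde u\|^2\le W(u)\le\|\tilde u\|^2$;

(b) $W(u+e)\le W(u)+2\|\tilde u\|\|e\|+\|e\|^2$;

(c) $W(u+\tau d)\le W(u)-\tau\lambda\|\tilde u\|^2-\tau(\tau_*-\tau)\|d\|^2$.

**Proof.** Let $\tilde P,\tilde Q$ be the quantities $P,Q$ for the pair $u^*,u$.

(a) By (3.11) and (3.8), $E(u)\le2b\|\tilde s\|^2\le2bM^2\|\tilde u\|^2$. For the lower bound, (3.5) and (3.6) give

$$2|\langle\tilde r,\tilde v\rangle|\le2\sqrt{m\tilde P\tilde Q}\le b\tilde P+\frac mb\tilde Q.$$

Using $\|\tilde s\|^2=\tilde P+\tilde Q$, (3.7), (3.3) and $\tilde Q\ge\Omega\|\tilde u\|^2$, we obtain

$$\begin{aligned}E(u)&\ge\Big(b-|k|-\frac mb\Big)\tilde Q+\frac{|k|\Omega}2\|\tilde u\|^2\\&\ge\frac\Omega{2b}\big((b-|k|)^2+b|k|\big)\|\tilde u\|^2\ge\frac38b\Omega\|\tilde u\|^2.\end{aligned}$$

Since $\Omega=4\chi M^2$, this proves (a).

(b) Put $\pi=\nabla\psi(\tilde z)$, so that $\|\pi\|\le\|\tilde z\|$. For the pair $u,u'$, (3.11) gives

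$$E(u')-E(u)\le\ell+b\|\Delta s\|^2+|k|\nu\|\Delta z\|^2+2\langle\Delta r,\Delta v\rangle,$$

where

$$\ell=2b\langle\tilde s,\Delta s\rangle+2k\nu\langle\pi,\Delta z\rangle+2\langle\Delta r,\tilde v\rangle+2\langle\tilde r,\Delta v\rangle.$$

By (3.8) and (3.5), it follows that

$$E(u')-E(u)\le\ell+2bM^2\|\Delta u\|^2. \tag{3.12}$$

Also by (3.8), $\ell\le4b\|\tilde s\|\|\Delta s\|\le4bM^2\|\tilde u\|\|\Delta u\|$. This proves (b).

(c) Let $\tau>0$ and $u'=u+\tau d$. We use dots for difference quotients: $\dot s=\Delta s/\tau$, and similarly $\dot z,\dot r,\dot v$. We also write $\dot P=P/\tau^2$ and $\dot Q=Q/\tau^2$. Since $r(u^*)=s(u^*)$, (3.4) gives

$$\tilde r=\tilde s+2d,\qquad2d=b\dot s+k\dot z+\dot v. \tag{3.13}$$

Consequently

$$\tilde s+b\dot s+\dot v=(\pi-k\dot z)+(\tilde r-\pi).$$

Here $\tilde r-\pi=C_{g(u)}(z(u))-C_{g(u^*)}(z(u))$, so (6) gives

$$\|\tilde r-\pi\|\le\theta(S-Z)\|\tilde u\|. \tag{3.14}$$

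By convexity of the squared norm, with weights $Z/S$ and $(S-Z)/S$,

$$\begin{aligned}\|\tilde s+b\dot s+\dot v\|^2&\le\nu\|\pi-k\dot z\|^2+\frac S{S-Z}\|\tilde r-\pi\|^2\\&\le\nu\|\tilde z\|^2-2k\nu\langle\pi,\dot z\rangle+\nu k^2\|\dot z\|^2+\theta^2S(S-Z)\|\tilde u\|^2.\end{aligned}$$

This also holds when $Z=0$, because then $\tilde z=\dot z=\pi=0$.

By (3.7), $\|\tilde s\|^2-\nu\|\tilde z\|^2\ge\tilde P+S(S-Z)\|\tilde u\|^2$. Expanding the square on the left above, we therefore get

$$\begin{aligned}&2b\langle\tilde s,\dot s\rangle+2k\nu\langle\pi,\dot z\rangle+2\langle\tilde s,\dot v\rangle\\&\qquad\le-\tilde P-\tfrac12\Omega(1-\theta^2)\|\tilde u\|^2-\|b\dot s+\dot v\|^2+\nu k^2\|\dot z\|^2.\end{aligned}$$

By (3.13), $2\langle\tilde r,\dot v\rangle=2\langle\tilde s,\dot v\rangle+2\langle b\dot s+k\dot z+\dot v,\dot v\rangle$. Hence

$$\begin{aligned}\frac\ell\tau\le{}&-\tilde P-\tfrac12\Omega(1-\theta^2)\|\tilde u\|^2-b^2\|\dot s\|^2\\&+2\langle\dot r,\tilde v\rangle+\|\dot v\|^2+2k\langle\dot z,\dot v\rangle+\nu k^2\|\dot z\|^2.\end{aligned} \tag{3.15}$$

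Lemma 3.2 bounds the last four terms as follows:

$$\begin{aligned}2\langle\dot r,\tilde v\rangle&\le2\sqrt{m\dot Q\tilde P}\le\tilde P+m\dot Q,\\ \|\dot v\|^2&\le m\dot P,\\ 2k\langle\dot z,\dot v\rangle&\le m\|\dot z\|^2+k^2\dot P=m\dot Q-m\Omega\|d\|^2+k^2\dot P,\\ \nu k^2\|\dot z\|^2&\le k^2\dot Q-\tfrac12k^2\Omega\|d\|^2.\end{aligned}$$

Since $b^2=k^2+2m$ and $\dot P+\dot Q=\|\dot s\|^2$, their sum is at most $\tilde P+b^2\|\dot s\|^2-\frac12b^2\Omega\|d\|^2$. Thus (3.15) becomes

$$\ell\le-\tfrac12\tau\Omega\big((1-\theta^2)\|\tilde u\|^2+b^2\|d\|^2\big).$$

Substituting this in (3.12) and dividing by $2bM^2$ gives (c). ∎

**Lemma 3.4.** *In Algorithm 3.1, put $d_n=F(u_n)-u_n$ and $\eta_n=\Lambda(1+\Lambda)\beta_n$. If $\alpha_n\le\tau_*/4$ and $\eta_n\le1/8$, then $\|u_{n+1}-u_n\|\le\frac98\alpha_n\|d_n\|$ and*

$$W(u_{n+1})\le W(u_n)-\alpha_n\Big(\lambda-\frac{2\eta_n^2}{\tau_*}\Big)\|\tilde u_n\|^2-\frac{\alpha_n\tau_*}6\|d_n\|^2. \tag{3.16}$$

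**Proof.** We have $\|F(p_n)-u_n\|\le(1+\Lambda)\|d_n\|$, so $\|F(q_n)-F(u_n)\|\le\eta_n\|d_n\|$. Hence $u_{n+1}$ lies within $\alpha_n\eta_n\|d_n\|$ of $u_n+\alpha_nd_n$, which proves the first claim. Parts (b) and (c) of Lemma 3.3 give

$$\begin{aligned}W(u_{n+1})\le{}&W(u_n)-\alpha_n\lambda\|\tilde u_n\|^2-\alpha_n\big(\tau_*-\alpha_n(1+\eta_n)^2\big)\|d_n\|^2\\&+2\alpha_n\eta_n\|\tilde u_n\|\|d_n\|.\end{aligned}$$

Now use $\alpha_n(1+\eta_n)^2\le\tau_*/3$ and

$$2\eta_n\|\tilde u_n\|\|d_n\|\le\frac{\tau_*}2\|d_n\|^2+\frac{2\eta_n^2}{\tau_*}\|\tilde u_n\|^2.\qquad∎$$

We can now prove the main result.

**Theorem 3.2.** *Let the data be admissible, let (1.2) hold, and let $u^*$ be the solution of (2.1). Let $\gamma_n\in[0,1]$ be arbitrary, let $\sum\alpha_n=\infty$, and suppose that for all $n$*

$$\alpha_n\le\frac{\tau_*}4,\qquad\Lambda(1+\Lambda)\beta_n\le\frac\chi2\sqrt{1-\theta^2}. \tag{3.17}$$

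*Put $\Pi_n=\prod_{i<n}(1-\lambda\alpha_i/4)$.*

(i) *Algorithm 3.1 satisfies*

$$\|u_n-u^*\|\le\kappa\,\Pi_n\|u_0-u^*\|\to0.$$

*The convergence is linear if $\inf\alpha_n>0$. Moreover, $w_n$ and $y_n$ converge strongly to points $w^*\in Tu^*$ and $y^*\in Vu^*$, and $(u^*,w^*,y^*)$ solves (2.1).*

(ii) *Let $\varepsilon_n=\|e_n\|+\Lambda\beta_n\|f_n\|+\Lambda^2\beta_n\gamma_n\|h_n\|$. Algorithm 3.2 satisfies*

$$\|u_n-u^*\|\le\kappa\,\Pi_n\|u_0-u^*\|+\frac{4\kappa^2}\lambda\sup_i\varepsilon_i,$$

*and $u_n\to u^*$ strongly if $\varepsilon_n\to0$.*

**Proof.** (i) By (3.17), $\eta_n\le1/8$ and $2\eta_n^2/\tau_*\le\lambda/2$. Also $\lambda\alpha_n\le\chi^2/4<1$. So (3.16) and Lemma 3.3(a) give $W(u_{n+1})\le(1-\lambda\alpha_n/2)W(u_n)$, and hence

$$\sqrt{W(u_{n+1})}\le(1-\lambda\alpha_n/4)\sqrt{W(u_n)}. \tag{3.18}$$

The estimate follows from Lemma 3.3(a), and $\Pi_n\to0$ because $\sum\alpha_n=\infty$.

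Next, $\|d_n\|\le(1+\Lambda)\|\tilde u_n\|$ and $\alpha_n\Pi_n=\frac4\lambda(\Pi_n-\Pi_{n+1})$. Lemma 3.4 therefore gives $\sum\|u_{n+1}-u_n\|<\infty$. By the selection rule and (4), $\{w_n\}$ and $\{y_n\}$ are Cauchy sequences. Their limits belong to the closed sets $Tu^*$ and $Vu^*$, again by (4). Since $N(w^*,y^*)=Au^*$, the triple solves (2.1).

(ii) Parts (a) and (b) of Lemma 3.3 imply $\sqrt{W(u+e)}\le\sqrt{W(u)}+\kappa\|e\|$. The perturbed step from $u_n$ differs from the exact step from $u_n$ by at most $\alpha_n\varepsilon_n$. Applying (3.18) to the exact step, we find

$$\sqrt{W(u_{n+1})}\le(1-\lambda\alpha_n/4)\sqrt{W(u_n)}+\kappa\alpha_n\varepsilon_n.$$

By induction, $\sqrt{W(u_n)}\le\Pi_n\sqrt{W(u_0)}+(4\kappa/\lambda)\sup_i\varepsilon_i$, which gives the estimate. Applying it from an arbitrarily late index onwards shows that

$$\limsup_n\|u_n-u^*\|\le\frac{4\kappa^2}\lambda\limsup_n\varepsilon_n.\qquad∎$$

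For convergence it is enough that (3.17) hold for large $n$. In particular, under (1.2), Algorithm 3.1 converges whenever $\alpha_n\to0$, $\beta_n\to0$ and $\sum\alpha_n=\infty$. Such steps can be chosen without knowing the constants.

**Corollary 3.1.** *Let the data be admissible, and let $\phi(\cdot,x)$ be the indicator function of a nonempty closed convex set $K(x)$. If $cL\delta<\omega$, then Theorems 3.1 and 3.2 apply for every $\rho>0$ such that*

$$\rho^2(\omega^2-c^2\delta^2L^2)>c^2\delta^4.$$

*In particular, let $g=I$, $c<\alpha/L$ and $\rho>c/\sqrt{\alpha^2-c^2L^2}$. Then*

$$u_{n+1}=(1-\tau)u_n+\tau\operatorname{Proj}_{K(u_n)}(u_n-\rho Au_n)$$

*converges linearly to the unique solution for every $\tau\in\big(0,\rho\alpha/(1+\rho L)^2\big]$.*

**Proof.** Here $J_x=\operatorname{Proj}_{K(x)}$, so $c$ does not depend on $\rho$. We have

$$S-Z=\frac{4\rho\omega}{S+Z}\ge\frac{2\rho\omega}{\sqrt{\delta^2+\rho^2L^2}}>2c\delta.$$

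For $g=I$ we have $\omega=\alpha$, $b=1$ and $\tau_*=\rho\alpha/(1+\rho L)^2$. The last claim then follows from parts (a) and (c) of Lemma 3.3. ∎

**Remark 3.1.** If $c=0$, then (1.2) reduces to $\alpha^2/L^2+\sigma^2/\delta^2>1$, and every $\rho>0$ is allowed.

**Remark 3.2.** Theorem 3.2 covers residuals that are not monotone, even at the solution. Take $H=\mathbb C$, $g=I$, $K(x)=\mathbb R$ and $Au=a_0u/\rho$. Then $u^*=0$, and for $u=t+it'$,

$$\langle u-F(u),u\rangle=\rho\alpha t^2-\rho\sqrt{L^2-\alpha^2}\,tt'+t'^2.$$

This form is indefinite when $\rho(L^2-\alpha^2)>4\alpha$. In that case $F$ is not nonexpansive, and the monotonicity and cocoercivity assumptions of [10] fail.

## 4. The limiting case and the sharpness of the condition

We first consider equality in (1.2). Here a solution need not exist and need not be unique, as Theorem 4.2 will show. We need the following lemma.

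**Lemma 4.1.** *Let $\omega>0$ and $\theta=1$. Consider a bounded sequence of pairs $u,u'$ along which $F(u)-u\to0$ and $F(u')-u'\to0$. Then, along this sequence,*

$$P\to0,\qquad\Delta v\to0,\qquad Z^2\|\Delta u\|^2-\|\Delta z\|^2\to0,\qquad S^2\|\Delta u\|^2-\|\Delta s\|^2\to0.$$

**Proof.** By (3.4), $\Delta r-\Delta s\to0$. By (3.6),

$$\|\Delta r\|^2\le\big(\|\Delta z\|+(S-Z)\|\Delta u\|\big)^2\le Q=\|\Delta s\|^2-P.$$

So $P\to0$, and the quantity in (3.9) tends to zero. The second and third assertions now follow from (3.5). The fourth follows from $\|\Delta s\|^2=\|\Delta z\|^2+\Omega\|\Delta u\|^2+P$. ∎

**Theorem 4.1.** *Let the data be admissible, let $\omega>0$ and $2c\delta=S-Z$, and suppose that (2.1) has a solution. In Algorithm 3.1, let*

$$\alpha_n\le\frac{\tau_*}4,\qquad\Lambda(1+\Lambda)\beta_n\le\frac18,\qquad\sum\alpha_n=\infty,\qquad\sum\alpha_n\beta_n^2<\infty.$$

*Then $F(u_n)-u_n\to0$, and $\{u_n\}$ converges weakly to a solution.*

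**Proof.** Let $u^*$ be any solution. Here $\lambda=0$, so (3.16) and Lemma 3.3(a) give

$$W(u_{n+1})\le\Big(1+\frac{2\kappa^2\alpha_n\eta_n^2}{\tau_*}\Big)W(u_n)-\frac{\alpha_n\tau_*}6\|d_n\|^2.$$

By (F5), $W(u_n)$ converges and $\sum\alpha_n\|d_n\|^2<\infty$. In particular, $\{u_n\}$ is bounded.

By Lemma 3.4, $\|d_{n+1}-d_n\|\le\frac98(1+\Lambda)\alpha_n\|d_n\|$. Hence $\|d_{n+1}\|^2-\|d_n\|^2$ is at most a constant times $\alpha_n\|d_n\|^2$, and $\|d_n\|$ converges by (F5). The limit is zero because $\sum\alpha_n=\infty$.

We next show that $\|u_n-u^*\|$ converges. Apply Lemma 4.1 to the pairs $u^*,u_n$. We omit the index $n$ and write $x=g(u_n)-g(u^*)$ and $a=\rho(Au_n-Au^*)$. In the identity

$$Z^2\|\tilde u\|^2-\|\tilde z\|^2=(\delta^2\|\tilde u\|^2-\|x\|^2)+(\rho^2L^2\|\tilde u\|^2-\|a\|^2)+\tfrac12\tilde P,$$

the three terms on the right are nonnegative, so each tends to zero. Therefore

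$$\langle\tilde s,\tilde z\rangle=\|x\|^2-\|a\|^2=(\delta^2-\rho^2L^2)\|\tilde u\|^2+o(1). \tag{4.1}$$

Suppose that $Z>0$, and let $\pi=\nabla\psi(\tilde z)$. From $\|\pi\|\le Z\|\tilde u\|$ and (3.14) we get

$$\begin{aligned}\frac{S^2}{Z(S-Z)}\Big\|\pi-\frac ZS\tilde r\Big\|^2&=\frac SZ\|\pi\|^2+\frac S{S-Z}\|\tilde r-\pi\|^2-\|\tilde r\|^2\\&\le S^2\|\tilde u\|^2-\|\tilde r\|^2\to0.\end{aligned}$$

Thus $\pi-(Z/S)\tilde s\to0$, and by Lemma 4.1, $\|\tilde z\|^2-\|\pi\|^2\to0$. For $t\in[0,1]$, nonexpansiveness of $\nabla\psi$ gives

$$\begin{aligned}\|\nabla\psi(t\tilde z)-t\pi\|^2&=(1-t)\|\nabla\psi(t\tilde z)\|^2+t\|\nabla\psi(t\tilde z)-\pi\|^2-t(1-t)\|\pi\|^2\\&\le t(1-t)(\|\tilde z\|^2-\|\pi\|^2).\end{aligned}$$

Integrating along the segment from $0$ to $\tilde z$, we find

$$2\nu\psi(\tilde z)=\nu\langle\pi,\tilde z\rangle+o(1)=\langle\tilde s,\tilde z\rangle+o(1).$$

If $Z=0$, the equality of the outer terms is trivial, since $\tilde z=0$. In both cases, (4.1) and Lemma 4.1 yield

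$$E(u_n)=\big(bS^2+k(\delta^2-\rho^2L^2)\big)\|u_n-u^*\|^2+o(1).$$

The coefficient is positive, because $|k|\le b$ and $|\delta^2-\rho^2L^2|<S^2$. Hence $\|u_n-u^*\|$ converges.

Finally, let $u_{n_j}\rightharpoonup u_\infty$. Since $s$ is Lipschitz and onto, we may pass to a subsequence with $s(u_{n_j})\rightharpoonup s(\hat u)$ for some $\hat u\in H$. The estimate (3.10) holds for $\theta=1$ and shows that $G$ is nonexpansive. Also $G(s(u_n))-s(u_n)=2d_n\to0$. By (F3), $\hat u$ is a solution.

Apply the last assertion of Lemma 4.1 to the three pairs formed from $u_{n_i}$, $u_{n_j}$ and $\hat u$. Polarization gives

$$\langle s(u_{n_i})-s(\hat u),s(u_{n_j})-s(\hat u)\rangle-S^2\langle u_{n_i}-\hat u,u_{n_j}-\hat u\rangle\to0\qquad(i,j\to\infty).$$

Letting first $i\to\infty$ and then $j\to\infty$, we obtain $u_\infty=\hat u$. So every weak cluster point is a solution, and (F4) completes the proof. ∎

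The next theorem shows that the range of $c$ cannot be enlarged for any value of $\rho$.

**Theorem 4.2.** *Let $0<\alpha\le L$, $0<\sigma\le\delta$, $\rho>0$ and $c\ge0$ be given.*

(i) *If $2c\delta\ge S-Z$, there are admissible problems in $\mathbb R^2$ with these constants that have no solution, and others that have infinitely many.*

(ii) *If $2c\delta>S-Z$, there are an admissible problem in $\mathbb R^2$ with these constants and a point $u_0$ with the following property. The problem has a unique solution, but Algorithm 3.1 started at $u_0$ gives $\|u_n\|\to\infty$ for all $\alpha_n,\beta_n,\gamma_n\in[0,1]$ with $\sum\alpha_n=\infty$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. Take $T=V=I$, $N(w,y)=a_0w/\rho$ and $g(u)=x_0u$. Then (1)–(5) hold with $\beta=L$, $\gamma=0$ and $\mu=\xi=1$. Write $x_0+a_0=Se^{i\varphi}$.

Choose $Z_1\in[0,Z]$, $t\in[0,c\delta]$ and $f\in\mathbb C$. Put

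$$B\zeta=Z_1e^{i\varphi}\,\overline{\zeta/(x_0-a_0)}$$

if $Z>0$, and $B=0$ if $Z=0$. As a real linear map, $B$ is symmetric and has norm at most one. By (F2), the mappings

$$J_x(\zeta)=\tfrac12(\zeta+B\zeta)+te^{i\varphi}x/x_0+f$$

are the resolvents of a bifunction $\phi$ of the required kind. Condition (6) holds because $t/|x_0|\le c$. Substitution in (3.1) gives

$$F(u)-u=\tfrac12e^{i\varphi}\big(Z_1\bar u-(S-2t)u\big)+f.$$

The linear part of this map has determinant $\frac14\big((S-2t)^2-Z_1^2\big)$.

(i) Take $Z_1=\min\{S,Z\}$ and $2t=S-Z_1$. The linear part is then singular. There are infinitely many solutions if $f=0$, and none if $f$ lies outside its range.

(ii) Take $f=0$ and $Z_1=Z$. If $Z>0$, take $2t=\min\{S,2c\delta\}$. Then $0\le S-2t<Z$, so the determinant is negative. If $Z=0$, then $x_0=a_0$ is real and $\varphi=0$. In this case we take $t=c\delta$, and $F-I$ is a positive multiple of $I$.

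In both cases $F-I$ is invertible and has an eigenvalue $\epsilon>0$. Thus $0$ is the unique solution. Let $u_0$ be a corresponding eigenvector. By induction, $u_n$ is a positive multiple of $u_0$, and $p_n,q_n$ are multiples of $u_n$ with factors at least one. Hence $\|u_{n+1}\|\ge(1+\epsilon\alpha_n)\|u_n\|$, and $\|u_n\|\to\infty$. ∎

**Remark 4.1.** Under (1.1), all steps in $[0,1]$ are allowed in [1]. In the larger range (1.2), both $\alpha_n$ and $\beta_n$ must be restricted.

For $\alpha_n$, take $H=\mathbb C$, $g=I$, $\phi=0$ and $Au=a_0u/\rho$. With $\beta_n=0$ and $\alpha_n=\tau>0$, the scheme converges to the solution from every starting point if and only if $\tau<2\alpha/(\rho L^2)$. So for $\rho L\ge1$ the step bound in Corollary 3.1 is within a factor $8$ of the best possible.

For $\beta_n$, take $H=\mathbb R$, $g=A=I$, $\phi=0$ and $\rho=2$, so that $F=-I$. With $\beta_n=1$ and $\gamma_n=0$, the sequence $\{u_n\}$ is constant, however small the $\alpha_n$ are.

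**Remark 4.2.** The sharpness proved here concerns the range of the constants. We do not claim that the rate in Theorem 3.2 is optimal. Convergence in the degenerate boundary case $\omega=c=0$ is not treated.
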